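\documentclass[11pt,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Ub}{\overline{U}}

\begin{document}
\title{Non-computable Lower Bounds on the Size of Physics-informed Neural Networks for Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-computable Lower Bounds for PINNs}
\institute{}
\maketitle

\begin{abstract}
This work asks how large Physics-informed Neural Networks (PINNs) must be for the convergence theorem of Arakelyan and Barkhudaryan to apply. In every dimension $d\ge 9$ we construct a nonconvex equation $u+H(z,Du)=0$ in the unit ball, with smooth $H$ and smooth boundary data, that satisfies the comparison principle and has a Lipschitz viscosity solution. Minimizers of the H\"older regularized loss on $m$ uniform random points converge uniformly to this solution, almost surely, if the size of the $\tanh$ networks grows fast enough. If the size allowed is any computable function $N(m)\ge m$, with no restriction on depth or weights, then almost surely their maximum error exceeds $1$ for all large $m$. For one fixed equation in each dimension $d\ge 7$, with polynomial boundary data, it is also undecidable whether the approximation hypothesis of the theorem can be satisfied.
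\end{abstract}

\section{Introduction}

Fully nonlinear Partial Differential Equations (PDEs) govern the value functions of optimal control problems and differential games. These functions are seldom smooth, and they are characterized as viscosity solutions \cite{CIL}. Monotone difference schemes converge to them under a suitable comparison principle \cite{BaSo}, and for first-order equations with Lipschitz data they do so at an algebraic rate \cite{CL}. However, the grids that these schemes need are impractical in high dimension.

PINNs \cite{RPK} replace the grid by a neural network $h$. For a Dirichlet problem
\begin{equation}\label{PDE}
\F[u]=0\quad\text{in }U,\qquad u=g\quad\text{on }\Gamma=\partial U,
\end{equation}
one minimizes the mean squares of $\F[h]$ and of $h-g$ over random points. Shin, Darbon and Karniadakis \cite{SDK} added H\"older seminorms to this loss and proved convergence for linear elliptic and parabolic equations. Arakelyan and Barkhudaryan \cite{AB} extended the analysis to degenerate elliptic fully nonlinear equations with a comparison principle, a class that includes first-order equations. A related argument for the infinity Laplacian appears in \cite{AY}.

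Besides a H\"older bound on the minimizers, the theorem of \cite{AB} needs an approximation hypothesis. For each number $m$ of samples, the class of networks must contain one with zero empirical loss and uniformly bounded H\"older seminorms (Assumption~\ref{ass} below). The architecture is expected in \cite[Section 2.3]{AB} to grow in proportion to $m$. It is therefore natural to try to replace the hypothesis by an explicit growth condition, at least for the problems where it can be satisfied at all.

We show that no computable growth condition is enough. In each dimension $d\ge9$ we construct one problem with $\F[u]=u+H(z,Du)$ and $C^\infty$ data, for which the following holds almost surely for $\tanh$ networks and uniform samples (Theorem~\ref{thm:main}).
\begin{itemize}
\item[$\bullet$] The hypothesis can be satisfied, but only by networks whose size eventually exceeds every computable function of $m$.
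\item[$\bullet$] If the size grows fast enough, the minimizers converge uniformly to the viscosity solution. A sufficient size can be computed from the halting problem.
\item[$\bullet$] If the size is a computable function $N(m)\ge m$, the minimizers eventually stay at uniform distance more than $1$ from the viscosity solution.
\end{itemize}
The solution itself is Lipschitz, so networks of size $N$ approximate it uniformly within $O(N^{-1/d})$. The problem is also stable: the error is at most the larger of the maximum residual and the maximum boundary error. The whole difficulty lies in making the residual uniformly small.

The data of this example are smooth but not computable. Any single computable choice $N(m)\ge m$ already fails on a problem with computable data (Corollary~\ref{cor}). For one explicit equation in dimension $d\ge7$, with polynomial boundary data, it is undecidable whether the hypothesis can be satisfied (Theorem~\ref{thm:undec}). All our examples are of first order and nonconvex in the gradient. We make no claim about lower dimensions, convex Hamiltonians or uniformly elliptic equations.

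It is known that residual minimization can select an almost everywhere solution that is not the viscosity solution; see \cite{ETO,Jim} for recent accounts. In our example the H\"older regularization does remove this defect, but only beyond a non-computable size. Computability barriers for the training of networks were found in \cite{CAH}. Ours concerns the existence of the network, so it is independent of the training algorithm.

The source of the lower bound is Novikov's theorem that spheres of dimension at least five cannot be recognized by an algorithm \cite[Section 10]{VKF}. The idea of turning that theorem into non-recursive bounds on geometric complexity is due to Acquistapace, Benedetti and Broglia \cite{ABB} and to Nabutovsky \cite{Nab2}. We encode such a problem in the conical singularities of a viscosity solution, and we handle arbitrary real weights through the effective o-minimality theorem of Berarducci and Servi \cite{BS}.

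\section{Setting of the Problem and Notations}

We use the framework of \cite{SDK,AB}. Let $U$ be the open unit ball of $\R^d$, $d\ge7$, and let $\Gamma=\partial U$. Fix $0<\alpha\le1$ and write
\[
[f]_{\alpha;X}=\sup_{z\ne z'\in X}\frac{|f(z)-f(z')|}{|z-z'|^\alpha}.
\]
The training data are $m$ iid uniform points $z_r^i\in U$ and $m_b=\lceil m^{(d-1)/d}\rceil$ iid uniform points $z_b^i\in\Gamma$. The empirical PINN loss and the H\"older regularized loss are
\begin{align}
\Loss^{\mathrm{PINN}}_m(h)&=\frac{\lambda_r}{m}\sum_{i=1}^m|\F[h](z_r^i)|^2+\frac{\lambda_b}{m_b}\sum_{i=1}^{m_b}|h(z_b^i)-g(z_b^i)|^2,\notag\\
\Loss_m(h)&=\Loss^{\mathrm{PINN}}_m(h)+\lambda^R_{r,m}\big[\F[h]\big]^2_{\alpha;U}+\lambda^R_{b,m}[h]^2_{\alpha;\Gamma}.\label{loss}
\end{align}
Here $\lambda_r,\lambda_b>0$ are fixed. Both $\lambda^R_{r,m}$ and $\lambda^R_{b,m}$ lie between two positive multiples of $m^{-1/2-\alpha/d}$, which is the order prescribed in \cite{AB}. Throughout we put
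\[
\delta=m^{-1/(2d)},\qquad\text{so that}\qquad m^{-1/2-\alpha/d}=\delta^{d+2\alpha}\ge 1/m.
\]
Since the infimum of \eqref{loss} over a class need not be attained, a \emph{minimizer} will mean any member of the class whose loss is within $1/m$ of the infimum. Constants $c,C>0$ may depend on the problem and on the parameters of the loss, but not on $m$ or $h$.

\subsection{Hamilton--Jacobi Equations and Viscosity Solutions}

All operators below have the form $\F[h](z)=h(z)+H(z,Dh(z))$. Unless stated otherwise, $H$ and $g$ are $C^\infty$ and
\begin{equation}\label{structure}
|H(z,\xi)-H(z',\xi)|\le C(1+|\xi|)|z-z'|\qquad(z,z'\in\Ub,\ \xi\in\R^d).
\end{equation}

\begin{definition}
A function $u\in C(\Ub)$ with $u=g$ on $\Gamma$ is a \textbf{viscosity solution} of \eqref{PDE} if, for each $\varphi\in C^2(U)$, the quantity $u(z)+H(z,D\varphi(z))$ is nonpositive at local maxima of $u-\varphi$ in $U$ and nonnegative at local minima.
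\end{definition}

These operators are degenerate elliptic. By \eqref{structure} and \cite[Theorem 3.3]{CIL} they satisfy the comparison principle, so there is at most one viscosity solution. For $h\in C^1(\Ub)$ we write
\[
\Res(h)=\max\Big\{\max_{\Ub}|\F[h]|,\ \max_\Gamma|h-g|\Big\}.
\]

\subsection{Neural Networks}

A \emph{network} is a feed-forward neural network with activation $\tanh$, a scalar affine output, any depth and any real weights and biases. Its \emph{size} is the total number of hidden neurons. Let $\NN_N$ be the class of networks of size at most $N$. It involves finitely many architectures. The estimate in the next lemma follows Mhaskar \cite{Mh}.

\begin{lemma}\label{lem:approx}
Let $f\in C^\infty(\R^d)$ and let $s\ge3$ be an integer. Then
\[
\inf_{h\in\NN_N}\|f-h\|_{C^2(\Ub)}\le C_sN^{-(s-2)/d}\|f\|_{C^s(\{|z|\le2\})}.
\]
Moreover, $f$ is a limit in $C^2(\Ub)$ of networks that satisfy $h=f$ and $Dh=Df$ on a prescribed finite subset of $\Ub$.
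\end{lemma}

\begin{proof}
We may assume that $N$ is large. Put $l=\lfloor N^{1/d}\rfloor-1$. By the simultaneous Jackson theorem \cite{BBL}, some polynomial of degree at most $l$ is within $C_sl^{2-s}\|f\|_{C^s}$ of $f$ in $C^2(\Ub)$. Choose $b\in\R$ at which neither $\tanh$ nor any of its derivatives vanishes. Each monomial $z^\mu$ is a multiple of $\partial_w^\mu\tanh(w\cdot z+b)|_{w=0}$. Replacing these derivatives by difference quotients on the grid $t\{0,\dots,l\}^d$ and letting $t\to0$, we obtain the polynomial as a $C^2$ limit of networks with one hidden layer of $(l+1)^d\le N$ neurons.

The networks with one hidden layer form a linear space $X$, and we have found $h_i\in X$ with $h_i\to f$. Let $J$ record values and gradients on the finite set. The space $J(X)$ has finite dimension, so it contains $Jf$. If $Q:J(X)\to X$ is a linear right inverse of $J$, then $h_i+Q(Jf-Jh_i)$ is the required sequence.\qed
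\end{proof}

\subsection{Computable Functions and O-minimal Structures}

Number the Turing machines $n=1,2,\dots$ effectively, in order of their number of states, and run them on the empty tape. Let $E$ be the set of those that halt, and let $t_n$ be the running time of machine $n\in E$. The set $E$ is undecidable. By Rad\'o's theorem \cite{Rado}, the function
\begin{equation}\label{BB}
j\mapsto\max\{t_n:\ n\in E,\ n\le j\}
\end{equation}
eventually exceeds every computable function. A function is \emph{computable from the halting problem} if an algorithm that may query $E$ computes it.

An expansion of a real closed field $R$ is \emph{o-minimal} if each definable subset of $R$ is a finite union of points and intervals. We need three known results.
\begin{itemize}
\item[(O1)] There is a recursively axiomatized theory $T$, true in the ordered field $\R$ with $\exp$, all of whose models are o-minimal \cite{BS}. We include in $T$ the axioms of real closed fields and the positivity of $\exp$.
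\item[(O2)] In an o-minimal expansion of a real closed field, let $h$ be a continuous definable function on a closed and bounded definable set. This set has a finite definable triangulation in which $h$ is affine on each simplex \cite[Theorem 4.5]{Coste}.
\item[(O3)] In such an expansion, consider two continuous semialgebraic maps from a closed and bounded semialgebraic set to a semialgebraic set. If they are definably homotopic, they are semialgebraically homotopic \cite[Theorem 3.1]{BO}.
\end{itemize}

\section{Lower Bounds for PINNs}

For smooth $H$, $g$ and activation, the regularity conditions of \cite[Assumption 3]{AB} are automatic. What remains is the following condition on the classes $\mathcal H_m$ over which \eqref{loss} is minimized.

\begin{assumption}\label{ass}
Each class $\mathcal H_m$ contains a network $u_m^*$ with $\Loss_m^{\mathrm{PINN}}(u_m^*)=0$, and
\[
\sup_m\big[\F[u_m^*]\big]_{\alpha;U}<\infty,\qquad\sup_m[u_m^*]_{\alpha;\Gamma}<\infty.
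\]
\end{assumption}

As in \cite{AB}, the classes may depend on the sample. We say that the assumption \emph{can be satisfied} if such networks $u_m^*$ exist, of whatever size. They then obey
\begin{equation}\label{smallloss}
\Loss_m(u_m^*)=O(\delta^{d+2\alpha}).
\end{equation}

We begin with a sampling lemma. Put $\rho=\delta^{1+1/(2d)}$.

\begin{lemma}\label{lem:sample}
With probability $1$ the following holds for all large $m$.
\begin{itemize}
\item[(a)] For $r\in\{\rho,\delta\}$, each ball of radius $r$ centered in $\Ub$ contains at least $cmr^d$ points $z_r^i$, and each such ball centered on $\Gamma$ contains at least $cm_br^{d-1}$ points $z^i_b$. The ball $\{|z|\le\delta\}$ contains at most $2m\delta^d$ points $z_r^i$.
\item[(b)] If $\Loss_m(h)\le K\delta^{d+2\alpha}$, then $\Res(h)\le C_K\delta^\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
For the lower bounds in (a) it suffices to consider the balls of radius $r/2$ about the points of an $r/2$-net, whose number is polynomial in $m$. Each count in question is binomial, with mean at least $cm^{1/4}$. By Chernoff's inequality it lies between half and twice its mean, except with probability $2\exp(-cm^{1/4})$. The Borel--Cantelli lemma gives (a).

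Under the hypothesis of (b), the H\"older seminorms of $\F[h]$ and of $h-g$ are at most $C_K$. By (a), within distance $\delta$ of any point of $\Ub$ there is a sample point where $|\F[h]|^2\le C_K\delta^{2\alpha}$. The same is true of $h-g$ on $\Gamma$, and (b) follows.\qed
\end{proof}

\subsection{Cones That Are Hard to Smooth}

Fix $k\ge7$. Let $S$ be the unit sphere of $\R^k$ and let $\nabla$ be the gradient on $S$.

\begin{lemma}\label{lem:poly}
There is an algorithm that assigns to each $n$ an integer polynomial $P_n$ on $\R^k$ with the following properties. It changes sign on $S$, it satisfies
\begin{equation}\label{regular}
P_n^2+|\nabla P_n|^2\ge4\quad\text{on }S,
\end{equation}
and $W_n=\{\theta\in S:P_n(\theta)\le0\}$ is diffeomorphic to a closed disc if $n\in E$, and is not contractible if $n\notin E$.
\end{lemma}

\begin{proof}
We use three classical facts.
\begin{itemize}
\item[$\bullet$] From $n$ one can compute a finite presentation of a group $G_n$ with $H_1(G_n)=H_2(G_n)=0$ that is trivial exactly when $n\in E$. This is the algebraic part of Novikov's theorem; see \cite[Section 10]{VKF} and the appendix of \cite{Nab1}.
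\item[$\bullet$] In each dimension at least $5$, every finitely presented group with $H_1=H_2=0$ is the fundamental group of a smooth homology sphere that bounds a compact contractible smooth manifold \cite[Theorems 1 and 3]{Ker}.
\item[$\bullet$] A compact, simply connected, acyclic smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a disc \cite[Section 9]{Mil}.
\end{itemize}
Take such a homology sphere $\Sigma=\partial X$ of dimension $k-2$, with $\pi_1(\Sigma)=G_n$ and $X$ contractible. The double of $X$ is simply connected and bounds $X\times[0,1]$, with corners rounded. By the third fact this double is diffeomorphic to $S$. Hence $\Sigma\times[-1,1]$ embeds in $S$.

Remove an open disc from $\Sigma$, take the product with $[-1,1]$ and round the corners. This gives a smooth compact domain $W\subset S$ such that
\begin{equation}\label{Wprop}
W\text{ is acyclic},\quad\partial W\text{ is connected},\quad\pi_1(W)\cong G_n,\quad\pi_1(\partial W)\cong G_n*G_n.
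\end{equation}
Write $W=\{f\le0\}$ with $0$ a regular value of $f$. Approximate $f$ in $C^1$ by a rational polynomial and multiply by a suitable large integer. The result is an integer polynomial $P$ that changes sign and satisfies \eqref{regular}, and $\{P\le0\}\cap S$ is diffeomorphic to $W$.

The algorithm examines all integer polynomials in parallel. The sign change and \eqref{regular} are decidable, and a triangulation of the pair $(\{P\le0\}\cap S,\{P=0\}\cap S)$ can be computed \cite{BPR}. From it one decides the first two conditions of \eqref{Wprop}. The last two, when true, are confirmed by a search through Tietze transformations. Let $P_n$ be the first polynomial for which everything is confirmed. If $n\in E$, then $W_n$ is a disc by the third fact. Otherwise $\pi_1(W_n)\ne1$.\qed
\end{proof}

Define the cone
\[
c_n(x)=|x|P_n(x/|x|),\qquad c_n(0)=0,
\]
and compute an integer $L_n\ge2$ that bounds its Lipschitz constant. If $\varphi\in C^1$ and $c_n-\varphi$ has a local extremum at $x$, then $p=D\varphi(x)$ satisfies
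\begin{equation}\label{touch}
x\cdot p=c_n(x),\qquad|p|\ge2.
\end{equation}
For $x\ne0$ this is Euler's identity together with \eqref{regular}. For $x=0$ we have either $P_n(\theta)\le p\cdot\theta$ on all of $S$, or the reverse inequality on all of $S$. Since $P_n$ changes sign, \eqref{regular} gives $\max_SP_n\ge2$ and $\min_SP_n\le-2$, so again $|p|\ge2$.

When machine $n$ halts, the vertex can be smoothed while the gradient stays away from zero.

\begin{lemma}\label{lem:smooth}
Let $n\in E$ and $\kappa>0$. There is $\tilde c_n\in C^\infty(\R^k)$, equal to $c_n$ for $|x|\ge\kappa$, such that
\[
|\tilde c_n-c_n|\le\kappa,\qquad|D\tilde c_n|\ge1,\qquad\|\tilde c_n-x\cdot D\tilde c_n\|_{C^1(\R^k)}\le\kappa.
\]
\end{lemma}

\begin{proof}
By the disc theorem and isotopy extension \cite[Chapter 8]{Hirsch}, there is a smooth isotopy $\psi_t$ of $S$ with $\psi_0=\mathrm{id}$ and $\psi_1(W_n)=\{\theta_1\le0\}$. Zero is a regular value of each function $\theta_1\circ\psi_t$. The functions $\theta_1\circ\psi_1$ and $P_n$ have the same sign everywhere, and on $\partial W_n$ their gradients are positive multiples of the outer normal. So zero is also a regular value of their convex combinations.

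We thus get a smooth family $f_s$, $s\in\R$, with $f_s^2+|\nabla f_s|^2>0$, equal to $\theta_1$ for $s\le0$ and to $P_n$ for $s\ge1$. Multiply it by a smooth factor $A(s)\ge1$ that is a large constant for $s\le1$ and equals $1$ for $s\ge2$. The new family, still called $f_s$, satisfies $f_s^2+|\nabla f_s|^2\ge4$. For $0<\nu<1$ put
\[
\tilde c_n(r\theta)=rf_{s(r)}(\theta),\qquad s(r)=2+\nu\log(r/\nu).
\]
This function is linear near the origin and equals $c_n$ for $r\ge\nu$. Moreover,
\[
D\tilde c_n=(f_s+\nu\partial_sf_s)\theta+\nabla f_s,\qquad\tilde c_n-x\cdot D\tilde c_n=-\nu r\,\partial_sf_s.
\]
Hence $|\tilde c_n-c_n|=O(\nu)$ and $|D\tilde c_n|\ge2-O(\nu)$. The last function in the display vanishes for $r\ge\nu$ and has $C^1$ norm $O(\nu)$. It remains to take $\nu$ small.\qed
\end{proof}

The next lemma is the central step. It shows that the size of a network performing such a smoothing controls the running time of the machine. Put $\tau=1/30$, and let $B$ be the closed unit ball of $\R^k$.

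\begin{lemma}\label{lem:size}
There is a computable function $\beta(n,N)$ with the following property. If a network $h$ on $\R^k$ of size at most $N$ satisfies
\begin{equation}\label{nocrit}
|h-c_n|\le\tau\quad\text{and}\quad|Dh|\ge\tfrac12\qquad\text{on }B,
\end{equation}
then $n\in E$ and $t_n\le\beta(n,N)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a first-order sentence.} Let $h$ satisfy \eqref{nocrit}. Put $h_1=h+|x|^2/8$ and
\begin{gather*}
Y=\{x\in B:h_1(x)\le\tau\},\qquad Z=\{x\in Y:h(x)\le-2\tau\},\\
\Pi(x)=x-s\,(h(x)+2\tau)_+Dh(x).
\end{gather*}
The map $\Pi$ is the identity on $Z$. On the compact set $Y\cap\{h\ge-2\tau\}$ we have
\[
|x|^2\le24\tau<1,\qquad|Dh|^2\ge\tfrac14,\qquad Dh_1\cdot Dh\ge|Dh|\big(|Dh|-\tfrac14\big)\ge\tfrac18.
\]
So a sufficiently short step along $-Dh$ from any point of this set stays in $B$ and strictly decreases both $h$ and $h_1$. For small $s>0$ we obtain
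\begin{equation}\label{sentence}
\begin{gathered}
h\text{ and }\Pi\text{ are continuous on }B,\qquad|h-c_n|\le\tau\text{ on }B,\\
\Pi(Y)\subset Y,\qquad h\circ\Pi<h\text{ on }Y\setminus Z.
\end{gathered}
\end{equation}
Let $\sigma_{n,N}$ be the statement that \eqref{sentence} holds for some architecture of size at most $N$, some weights and biases, and some $s$. Here $Dh$ stands for the expression given by the chain rule. This is a first-order sentence about ordered fields with $\exp$, and it can be computed from $n$ and $N$. We have shown that \eqref{nocrit} makes it true in $\R$.

\emph{Step 2: if $\sigma_{n,N}$ holds in some model of $T$, then $n\in E$.} We work in this model, which is o-minimal by (O1). Let $V=\{\theta\in S:P_n(\theta)\le-1\}$, a nonempty set. For $\theta\in V$ and $0\le r\le1$ we have $h(r\theta)\le\tau-r$. Hence $r\theta\in Y$, and $V\subset Z$. On $Z$ we have $c_n\le-\tau$, so $x\mapsto x/|x|$ maps $Z$ into $W_n$.

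We claim that there is a continuous definable retraction $\varrho:Y\to Z$. By (O2), identify $Y$ with a finite simplicial complex on whose simplices $h$ is affine. After subdividing along the level $h=-2\tau$, the set $Z$ is a subcomplex. Let $e_0<\dots<e_l$ be the values of $h$ at the vertices, and put $Y_i=Y\cap\{h\le e_i\}$. Then $Y=Y_l$, and $Z=Y_j$ for some $j$.

For $i>j$, the map $\Pi$ sends $Y_i$ into $Y\cap\{h<e_i\}$. Every point of the latter set has a positive barycentric coordinate at some vertex of value at most $e_{i-1}$. Delete its coordinates at the vertices of value at least $e_i$, and renormalize the others. This defines a continuous definable map $Y\cap\{h<e_i\}\to Y_{i-1}$. Both maps fix $Z$ pointwise. Composing them for $i=l,\dots,j+1$ gives $\varrho$.

Now $(\theta,r)\mapsto\varrho(r\theta)/|\varrho(r\theta)|$ is a definable homotopy from a constant map to the inclusion $V\to W_n$. By (O3) there is a semialgebraic one. The existence of a semialgebraic null-homotopy described by a formula of a given shape is a first-order statement about real closed fields. By Tarski's transfer principle, the inclusion $V\to W_n$ is therefore null-homotopic over $\R$.

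Over $\R$ this inclusion is also a homotopy equivalence, since by \eqref{regular} the function $P_n|_S$ has no critical value in $[-1,0]$. Thus $W_n$ is contractible, and $n\in E$ by Lemma~\ref{lem:poly}.

\emph{Step 3: the function $\beta$.} Given $n$ and $N$, run machine $n$ and, in parallel, search for a proof of $\neg\sigma_{n,N}$ from $T$. Output $t_n$ if the machine stops first, and $0$ if a proof is found first. If $n\notin E$, such a proof exists by Step 2 and G\"odel's completeness theorem. So the procedure always terminates, and we let $\beta(n,N)$ be its output. If some $h\in\NN_N$ satisfies \eqref{nocrit}, then $\sigma_{n,N}$ is true in $\R$ and no such proof exists. The machine must then stop, and $\beta(n,N)=t_n$.\qed
\end{proof}

For $n\in E$, let $M_n$ be the least size of a network satisfying \eqref{nocrit}. It is finite by Lemmas~\ref{lem:approx} and~\ref{lem:smooth}.

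Fix a smooth even function $\phi:\R\to[0,1]$ with $\phi=1$ on $[-\frac12,\frac12]$ and $\phi=0$ outside $(-1,1)$. We build it from $e^{-1/t}$ in the usual way, so that it is computable together with all its derivatives. The preceding lemmas already give the undecidability result.

\begin{theorem}\label{thm:undec}
Let $d=k\ge7$. The problem
\[
u-x\cdot Du+\phi(|Du|)=0\quad\text{in }U,\qquad u=P_n\quad\text{on }\Gamma
\]
has the viscosity solution $c_n$. If $n\in E$, then Assumption~\ref{ass} can be satisfied with probability $1$. If $n\notin E$, then $\Res(h)\ge1/(120L_n)$ for all $h\in C^1(\Ub)$, and with probability $1$ the assumption cannot be satisfied. No algorithm can tell these two cases apart from the coefficients of $P_n$.
\end{theorem}

\begin{proof}
By \eqref{touch}, $c_n$ is a viscosity solution, and $\F[h]=h-c_n$ at every interior extremum of $h-c_n$. Hence $|h-c_n|\le\Res(h)$ on $\Ub$.

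Let $n\in E$. Almost surely no sample point is the origin. For each $m$, take $\kappa$ smaller than the norms of all sample points. Then $\tilde c_n=P_n$ on $\Gamma$, and $\F[\tilde c_n]=\tilde c_n-x\cdot D\tilde c_n$ vanishes on the sample and has $C^1$ norm at most $1$. The second part of Lemma~\ref{lem:approx} gives $u_m^*$.

Conversely, put $r=1/(4L_n)$ and suppose that $\Res(h)<\tau r$. By density we may take $h$ to be a network. At a point with $|x|\le r$ and $|Dh|\le\frac12$ we would have
\[
\F[h]\ge1-L_nr-\tau r-r/2>\tfrac12,
\]
which is impossible. So $h(rx)/r$ satisfies \eqref{nocrit}, and $n\in E$. For $n\notin E$ this proves the bound on $\Res$, which rules out Assumption~\ref{ass} by \eqref{smallloss} and Lemma~\ref{lem:sample}(b). The last claim holds because $E$ is undecidable.\qed
\end{proof}

\subsection{A Single Equation}

From now on $d\ge9$ and $k=d-2$. We split points as $z=(x,y)$ and gradients as $\xi=(p,q)$, with $x,p\in\R^k$ and $y,q\in\R^2$. The solution will contain every cone $c_n$, $n\in E$, each over a small disc in the $y$-plane. The equation will also have a false solution that is singular at a single point. The loss will prefer this false solution until the networks are large enough to smooth the cones.

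Put $\ell_n=2^{-n-4}$ and $y^n=(\frac12,4\ell_n)$. The closed discs $\Delta_n$ with center $y^n$ and radius $\ell_n$ are disjoint and lie in $\{y_1>\frac14,\ |y|<\frac34\}$. Let
\[
a_n(y)=\phi\big(|y-y^n|/\ell_n\big),\qquad b_n(y)=\phi\big(2|y-y^n|/\ell_n\big).
\]
Both vanish outside $\Delta_n$. We have $a_n=1$ wherever $b_n\ne0$, and $b_n=1$ for $|y-y^n|\le\ell_n/4$. Define
\begin{equation}\label{def:u}
u(x,y)=\sum_{n\in E}\eta_na_n(y)c_n(x),\qquad\Phi(y,p)=\sum_{n\in E}\varepsilon_nb_n(y)\,\phi(|p|/\eta_n).
\end{equation}
The rational numbers $\eta_n,\varepsilon_n\in(0,\frac12]$ are computed from $n$, for every $n\ge1$, as follows. First take $\eta_n$ so small that $\eta_n|Da_n|\le1$ and
\[
|D(\eta_na_nc_n)|\le2^{-n}\ \text{ for }0<|x|\le1,\qquad\|\eta_na_nc_n\|_{C^n(\{1/2\le|x|\le2\})}\le2^{-n}.
\]
Then take $\varepsilon_n$ so small that $\varepsilon_nb_n(y)\phi(|p|/\eta_n)$ has $C^n$ norm at most $2^{-n}$.

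With these choices $\Phi$ is smooth. The function $u$ is $\frac12$-Lipschitz on $\Ub$, with $|u|\le\frac12$. It is smooth where $x\ne0$, by homogeneity in $x$, and it vanishes for $|y|\ge\frac34$. Thus $g=u|_\Gamma$ is smooth. Finally, put
\begin{gather}
\chi(y,\xi)=\phi\Big(\frac{|\xi|-100}{2}\Big)\Big(1-\phi\big((5-20y_1)_+\big)\,\phi\big((q_1-9)_+\big)\Big),\notag\\
H(z,\xi)=-x\cdot p+\big(1-\chi(y,\xi)\big)\Phi(y,p)+\chi(y,\xi)\,(100-y\cdot q).\label{def:H}
\end{gather}
Then $H$ is smooth and satisfies \eqref{structure}. The cutoff $\chi$ takes values in $[0,1]$ and has three properties:
\begin{itemize}
\item[(C1)] $\chi=0$ unless $98\le|\xi|\le102$;
\item[(C2)] $\chi=0$ if $y_1\ge\frac14$ and $q_1\le9$;
\item[(C3)] $\chi=1$ if $99\le|\xi|\le101$ and either $y_1\le\frac15$ or $q_1\ge10$.
\end{itemize}

\begin{lemma}\label{lem:visc}
Let $h$ be $C^1$ near $z=(x,y)\in U$. If $(h-u)(\cdot,y)$ has a local extremum at $x$ and $\chi(y,Dh(z))=0$, then
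\begin{equation}\label{identity}
\F[h](z)=h(z)-u(z).
\end{equation}
Consequently $u$ is the viscosity solution of \eqref{PDE}, and
\begin{equation}\label{stability}
\|h-u\|_{C^0(\Ub)}\le\Res(h)\qquad\text{for all }h\in C^1(\Ub).
\end{equation}
\end{lemma}

\begin{proof}
Let $p=D_xh(z)$. The function $u(\cdot,y)$ is zero or a positive multiple of some $c_n$, so $x\cdot p=u(z)$ by \eqref{touch}. If $b_n(y)\ne0$ for some $n\in E$, then $u(\cdot,y)=\eta_nc_n$ and $|p|\ge2\eta_n$. Hence $\Phi(y,p)=0$ in every case, and $H(z,Dh(z))=-u(z)$. This is \eqref{identity}.

At a local extremum of $h-u$ in all the variables we have $|Dh|\le\frac12$, so $\chi=0$ by (C1). Both consequences follow.\qed
\end{proof}

The next two lemmas provide competitors for the minimization. The first ones approximate $u$, and we have no bound on their size.

\begin{lemma}\label{lem:good}
For each $\omega>0$ there is a network $h$ with
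\begin{equation}\label{good}
\|\F[h]\|_{C^1(\Ub)}+\|h-g\|_{C^1(\Gamma)}<\omega.
\end{equation}
It can be chosen so that $\F[h]=0$ and $h=u$ on a prescribed finite subset of $\Ub\cap\{x\ne0\}$.
\end{lemma}

\begin{proof}
Take $\tilde c_n$ from Lemma~\ref{lem:smooth} with $\kappa\le\frac12$, and put
\[
w(x,y)=\sum_{n\in E,\ n\le j}\eta_na_n(y)\tilde c_n(x).
\]
Over the discs that occur in this sum, $y_1>\frac14$ and $|\partial_{y_1}w|\le\frac12+\kappa$. Elsewhere $Dw=0$. So $\chi(y,Dw)=0$ on $\Ub$, by (C2) and (C1). If $n$ occurs in the sum and $b_n(y)\neq0$, then $|D_xw|\ge\eta_n$. Therefore
\[
\F[w]=\sum_{n\in E,\ n\le j}\eta_na_n\,(\tilde c_n-x\cdot D\tilde c_n)+\sum_{n\in E,\ n>j}\varepsilon_nb_n.
\]
Points of $\Gamma$ with $|y|<\frac34$ have $|x|>\frac12$, so $g-w=\sum_{n\in E,\,n>j}\eta_na_nc_n$ on $\Gamma$. Thus the left side of \eqref{good} for $w$ is at most $C(\kappa+2^{-j})$.

If $j$ is large and $\kappa$ is small, each prescribed point has $|x|>\kappa$ and lies over no disc $\Delta_n$ with $n>j$. At these points $\F[w]=0$ and $w=u$. Since $\F:C^2(\Ub)\to C^1(\Ub)$ is continuous, the second part of Lemma~\ref{lem:approx} finishes the proof.\qed
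\end{proof}

The second competitors approximate the false solution, and they have linear size.

\begin{lemma}\label{lem:false}
With probability $1$, $\inf_{h\in\NN_m}\Loss_m(h)\le C\delta^d$ for all large $m$.
\end{lemma}

\begin{proof}
Let
\[
v(z)=|z|\big(100+g(z/|z|)\big)-100.
\]
Then $v=g$ on $\Gamma$. Since $|g|$ and its tangential gradient are at most $\frac12$, we have $\big|Dv-100z/|z|\big|\le1$ for $z\ne0$. In particular $\partial_{y_1}v\ge19$ at the points of $\Ub$ with $y_1>\frac15$. By (C3), $\chi(y,Dv)=1$, and so
\[
\F[v]=v-z\cdot Dv+100=0\quad\text{on }\Ub\setminus\{0\}.
\]
The function $v_\delta=(1-\phi(|z|/\delta))(v+100)-100$ is smooth and equals $v$ for $|z|\ge\delta$. Its derivatives of order $s\ge1$ are bounded by $C_s\delta^{1-s}$. Lemma~\ref{lem:approx}, with $N=m=\delta^{-2d}$ and $s=2d+3$, gives $h\in\NN_m$ with
\[
\|h-v_\delta\|_{C^2(\Ub)}\le C\delta^{2s-4}\delta^{1-s}=C/m.
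\]
Thus $\|h-g\|_{C^1(\Gamma)}\le C/m$, and $|\F[h]|\le C/m$ for $|z|\ge\delta$. On all of $\Ub$ we have $|\F[h]|\le C$ and $|D(\F[h])|\le C/\delta$, whence $[\F[h]]_{\alpha;U}\le C\delta^{-\alpha}$. By Lemma~\ref{lem:sample}(a), each term of \eqref{loss} is at most $C\delta^d$.\qed
\end{proof}

We turn to the lower bound. Define the computable numbers
\[
r_n=\frac{\varepsilon_n}{4L_n},\qquad\gamma_n=\min\{\tau\eta_nr_n,\ \ell_n/2\},
\]
and the intervals $I_n=\{t:|t-4\ell_n|\le\ell_n/4\}$. For a network near $u$, a small residual on a single hyperplane already forces a smoothing of $c_n$.

\begin{lemma}\label{lem:slice}
Let $n\in E$ and $t\in I_n$. Suppose that a network $h$ satisfies
\[
|h-u|\le1\text{ on }\Ub,\qquad|h-g|\le\gamma_n\text{ on }\Gamma,\qquad|\F[h]|\le\gamma_n\text{ on }\Ub\cap\{y_2=t\}.
\]
Then its size is at least $M_n$.
\end{lemma}

\begin{proof}
For either sign, let $z$ maximize
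\[
\pm(h-u)-16\big(y_1-\tfrac12\big)^2
\]
over $\Ub\cap\{y_2=t\}$. Suppose that the maximum exceeds $\gamma_n$. Then $z\notin\Gamma$ and $|y_1-\frac12|<\frac14$. Since $u$ is $\frac12$-Lipschitz, extremality in $y_1$ gives $|\partial_{y_1}h(z)|\le\frac12+8$. So $\chi(y,Dh(z))=0$ by (C2), and \eqref{identity} gives $|\F[h](z)|=|h(z)-u(z)|>\gamma_n$. This is a contradiction. With $y^*=(\frac12,t)$ we conclude that
\[
|h(x,y^*)-\eta_nc_n(x)|\le\gamma_n\qquad\text{for }|x|\le\tfrac12.
\]

Next, suppose that $|D_xh(x,y^*)|\le\eta_n/2$ for some $|x|\le r_n$. At this point $\Phi=\varepsilon_n$. If $\chi\ne0$ there, then (C1) gives $100-y^*\cdot q\ge100-\frac34\cdot102>\varepsilon_n$. So, whatever the value of $\chi$,
\[
\F[h]\ge\varepsilon_n+h-x\cdot D_xh\ge\varepsilon_n-L_nr_n-\gamma_n-r_n/2>\varepsilon_n/2>\gamma_n,
\]
which is again a contradiction. It follows that $x\mapsto h(r_nx,y^*)/(\eta_nr_n)$ satisfies \eqref{nocrit}. This is a network of the same size as $h$.\qed
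\end{proof}

For $m\ge2$ put
\[
N_-(m)=\max\{M_n:\ n\in E,\ \gamma_n\ge1/\log m\},
\]
with $\max\emptyset=0$. This is finite because $\gamma_n\to0$.

\begin{lemma}\label{lem:key}
With probability $1$ the following holds for every $K$ and all large $m$. Each network with $\Loss_m(h)\le K\delta^d$ and $\|h-u\|_{C^0(\Ub)}\le1$ has size at least $N_-(m)$.
\end{lemma}

\begin{proof}
Put $\omega=1/\log m$ and fix $n\in E$ with $\gamma_n\ge\omega$. The bound on the loss gives
\[
\big[\F[h]\big]_{\alpha;U}+[h-g]_{\alpha;\Gamma}\le C_K\delta^{-\alpha}.
\]
Over a distance $\rho$, these two functions therefore change by at most $C_K\delta^{\alpha/(2d)}$, which is less than $\omega/2$ for large $m$.

If $|h-g|>\omega$ at some point of $\Gamma$, then Lemma~\ref{lem:sample}(a) gives $\Loss_m(h)\ge c\omega^2\rho^{d-1}$. Suppose instead that each hyperplane $\{y_2=t\}$, $t\in I_n$, contains a point of $\Ub$ where $|\F[h]|>\omega$. The interval $I_n$ has length $\ell_n/2\ge\omega$. Taking values of $t$ spaced $3\rho$ apart, we find at least $\omega/(3\rho)$ disjoint balls of radius $\rho$, centered in $\Ub$, in which $|\F[h]|\ge\omega/2$ at all sample points. Lemma~\ref{lem:sample}(a) now gives $\Loss_m(h)\ge c\omega^3\rho^{d-1}$.

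Since $\rho^{d-1}\ge\delta^{d-1/2}$, both lower bounds exceed $K\delta^d$ for large $m$, uniformly in $n$ and $h$. Hence the hypotheses of Lemma~\ref{lem:slice} hold for some $t\in I_n$, and $h$ has size at least $M_n$.\qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge9$, and consider the problem
\[
u+H(z,Du)=0\quad\text{in }U,\qquad u=g\quad\text{on }\Gamma
\]
with the $C^\infty$ data defined by \eqref{def:u} and \eqref{def:H}. It satisfies the comparison principle and has a Lipschitz viscosity solution $u$. The function $N_-$ eventually exceeds every computable function. There is a function $N_+$, computable from the halting problem, such that for each $0<\alpha\le1$ the following holds with probability $1$.
\begin{itemize}
\item[(i)] Assumption~\ref{ass} can be satisfied. For any sequence $u_m^*$ that satisfies it, $u_m^*$ has size at least $N_-(m)$ for all large $m$.
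\item[(ii)] For all large $m$ and all $N\ge N_+(m)$, every minimizer $h$ of \eqref{loss} over $\NN_N$ satisfies
\[
\|h-u\|_{C^0(\Ub)}\le Cm^{-\alpha/(2d)}.
\]
\item[(iii)] For all large $m$ and all $N$ with $m\le N<N_-(m)$, every minimizer $h$ of \eqref{loss} over $\NN_N$ satisfies
\[
\|h-u\|_{C^0(\Ub)}>1.
\]
In particular, this holds for large $m$ whenever $N=N(m)\ge m$ is computable.
\end{itemize}
\end{theorem}

\begin{proof}
The claims about the PDE follow from \eqref{structure} and Lemma~\ref{lem:visc}.

Choose a computable increasing sequence $m_j$ with $1/\log m_j\le\min_{n\le j}\gamma_n$. Suppose that $N_-(m)\le f(m)$ for infinitely many $m$, where $f$ is computable and, without loss of generality, nondecreasing. If such an $m$ lies in $[m_j,m_{j+1})$, then $M_n\le f(m_{j+1})$ for all $n\in E$ with $n\le j$. By Lemma~\ref{lem:size}, the function \eqref{BB} is then at most
\[
\max_{n\le j}\beta\big(n,f(m_{j+1})\big)
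\]
for infinitely many $j$. This contradicts Rad\'o's theorem, so $N_-$ has the stated growth.

Given access to $E$, one can compute $H$, $g$ and their derivatives to any precision. Search the networks with rational parameters until \eqref{good} is confirmed with $\omega=1/m$. The search ends by Lemma~\ref{lem:good}, and we let $N_+(m)$ be the size of the network found.

(i) Almost surely all sample points have $x\ne0$. Lemma~\ref{lem:good} with $\omega=1$ then provides networks $u^*_m$ as required. For any sequence that satisfies the assumption, \eqref{smallloss}, Lemma~\ref{lem:sample}(b) and \eqref{stability} show that $u_m^*\to u$ uniformly. So Lemma~\ref{lem:key} applies to $u_m^*$ for large $m$.

(ii) The network that defines $N_+(m)$ belongs to $\NN_N$ and has loss at most $C\delta^{d+2\alpha}$. A minimizer obeys the same bound with a larger constant. Lemma~\ref{lem:sample}(b) and \eqref{stability} give the estimate.

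(iii) Since $\NN_m\subset\NN_N$, Lemma~\ref{lem:false} shows that a minimizer has loss at most $C\delta^d$. Its size is less than $N_-(m)$. By Lemma~\ref{lem:key}, it cannot be within distance $1$ of $u$.\qed
\end{proof}

\begin{remark}
Part (iii) does not contradict the theorem of \cite{AB}, because by (i) these classes violate Assumption~\ref{ass}. That theorem also assumes a uniform bound on the $\alpha$-H\"older seminorm of the minimizers over the sample. Imposing such a bound on the classes, with a large enough constant, changes neither (i) nor (iii). Indeed, the networks of Lemma~\ref{lem:good} equal $u$ on the sample, and those of Lemma~\ref{lem:false} are uniformly Lipschitz.
\end{remark}

The data above encode the set $E$. When the growth of the networks is fixed in advance, computable data suffice.

\begin{corollary}\label{cor}
Let $d\ge9$ and let $N(m)\ge m$ be computable. There is a problem of the same form, with computable $C^\infty$ data and a Lipschitz viscosity solution $u$, for which the following holds with probability $1$. Assumption~\ref{ass} can be satisfied, but for infinitely many $m$ every minimizer over $\NN_{N(m)}$ satisfies $\|h-u\|_{C^0(\Ub)}>1$.
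\end{corollary}

\begin{proof}
Take $m_n$ as in the last proof. The set of $n\in E$ with $t_n>\beta(n,N(m_n))$ is recursively enumerable. It is infinite, since otherwise $E$ would be decidable. It therefore has an infinite decidable subset $E'$.

Use $E'$ in place of $E$ in \eqref{def:u} and in the definition of $N_-$. The data become computable. The proofs of (i) and (iii) are unchanged, except that $N_-$ need no longer exceed every computable function. For $n\in E'$, Lemma~\ref{lem:size} gives $N(m_n)<M_n\le N_-(m_n)$, so (iii) applies with $m=m_n$ and $N=N(m_n)$ when $n$ is large.\qed
\end{proof}

By Lemma~\ref{lem:slice} and \eqref{stability}, a network with $\Res(h)\le1/j$ for the problem of Theorem~\ref{thm:main} has size at least $N_-(j)$. We close by showing that, among equations of this form, the growth cannot be made arbitrarily fast.

\begin{proposition}
For each $d\ge9$ there is a function $A$, computable from the halting problem, with the following property. Let
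\[
H=-x\cdot p+H_1(z,p)+H_2(z,\xi)\qquad(z\in\Ub),
\]
where $H_1$, $H_2$ and the boundary data $g$ are Lipschitz, $H_1=0$ for large $|p|$, and $H_2=0$ for large $|\xi|$. If $\inf_{h\in C^1(\Ub)}\Res(h)=0$, then for all large $j$ some network of size at most $A(j)$ has $\Res(h)\le1/j$.
\end{proposition}

\begin{proof}
Consider the triples $(H_1,H_2,g)$ whose suprema, Lipschitz constants and support radii are at most $j$. Compute a finite list of rational piecewise linear triples such that each of them is uniformly within $1/(8j)$ of a listed one, in each component. Passing to the listed triple changes $\Res(h)$ by at most $1/(4j)$, for every $h$.

For each listed triple, one query to $E$ decides whether a network with rational parameters and $\Res<1/(2j)$ exists. If so, find one by search. Let $A(j)$ be the largest size found. A given problem is among those considered once $j$ is large. If its infimum is zero, then by density the search succeeds for the nearby listed triple. The network found has $\Res\le1/j$ for the given problem.\qed
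\end{proof}

\end{document}
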